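# UNIFORM LOWER-TAIL BOUNDS FOR ERROR PROBABILITY IN NN-DISCRIMINATION AND FLATNESS OF THE MARGINAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $L_n$ be the posterior error probability of the Euclidean nearest neighbor rule based on $n$ samples from a $\{1,\dots,s\}\times\mathbb R^d$-valued vector $(\theta,X)$, $s\ge2$, and let $R=\lim EL_n$. When the distribution $F$ of $X$ is nonatomic, Bai proved that $P(|L_n-R|\ge\epsilon)\le ce^{-bn}$, with constants that depend on the conditional law of $\theta$ given $X$. We ask when the bound for $P(L_n\le R-\epsilon)$ holds with constants independent of that law. Suppose that $F$ has positive lower local dimension almost everywhere. We show that such a bound holds along a set of sample sizes of logarithmic density one if and only if, at most points and most scales, $F$ resembles Lebesgue measure on a linear subspace. The necessity of this condition holds for every nonatomic $F$. No doubling or other regularity is assumed. For example, a self-similar distribution of positive dimension on the line has the property exactly when its dimension is one.

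## 1. INTRODUCTION

Let $(\theta,X)$ take values in $\{1,\dots,s\}\times\mathbb R^d$, $s\ge2$, and let $(\theta_j,X_j)$, $j\le n$, be independent copies of it. The nearest neighbor (NN) rule predicts $\theta$ by the label $\theta_n'$ of the sample point $X_n'$ closest to $X$. Distances are Euclidean, and a tie goes to the smaller index. We assume throughout that the distribution $F$ of $X$ has no atoms. Put $P_i(x)=P(\theta=i\mid X=x)$, call $(P_1,\dots,P_s)$ the *posterior*, and write

$$L_n=P(\theta_n'\ne\theta\mid(\theta_1,X_1),\dots,(\theta_n,X_n)),\qquad R_n=EL_n,\qquad R=1-\sum_iEP_i^2(X).\tag{1.1}$$

The convergence $R_n\to R$ goes back to Cover and Hart (1967); see Stone (1977) and Devroye (1981) for the general case. For almost everywhere continuous posteriors, Fritz (1975) bounded $P(|L_n-R|\ge\epsilon)$ by $ce^{-b\sqrt n}$. Bai (1985) obtained $ce^{-bn}$ for every posterior. His constants depend on the posterior, which enters through Lusin's theorem. Later finite-sample bounds, such as those of Chaudhuri and Dasgupta (2014), also depend on it.

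For the upper tail this dependence is unavoidable (compare Cover (1968)). Divide $\mathbb R^d$ into $M$ sets of mass $1/M$ and label each by a fair coin. Then $R=0$, while the average of $R_n$ over the coins is at least $\frac12(1-1/M)^n$.

The lower tail raises a different question: for arbitrarily large $n$, can the rule with $n$ samples beat its own limit by a fixed margin? We say that *the lower bound is uniform along* a set $\mathcal N$ of integers if for every $\epsilon>0$ there are $c<\infty$ and $b>0$ such that

$$P(L_n\le R-\epsilon)\le ce^{-bn}\quad\text{for all }n\in\mathcal N\text{ and all posteriors}.\tag{1.2}$$

This is a property of $F$ and $\mathcal N$ alone.

Let $U_{nj}$ be the $F$-measure of the Voronoi cell of $X_j$, and define

$$h_n(y)=\sum_{j=1}^nE(U_{nj}\mid X_j=y),\qquad\Delta_n=\int|h_n-1|\,dF.\tag{1.3}$$

Thus $h_n$ is the density of $X_n'$ with respect to $F$. Points where it is large are the "hubs" of Radovanović, Nanopoulos and Ivanović (2010). We shall see that (1.2) holds exactly when $\Delta_n\to0$ along $\mathcal N$. Devroye, Györfi, Lugosi and Walk (2017) proved that $h_n\to1$ a.e. when $F$ has a Lebesgue density. Our aim is a converse, together with a sufficient condition that matches it.

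Let $g(z)=(1-|z|)_+$, and let $\mathcal M$ be the Polish space of Radon measures $\nu$ on $\mathbb R^d$ with $\int g\,d\nu=1$, in the vague topology. For any Radon measure $\nu$, any $x\in\operatorname{supp}\nu$ and any $\rho>0$, let $\nu_{x,\rho}$ be the multiple of $\nu(x+\rho\,\cdot)$ that lies in $\mathcal M$. Call a member of $\mathcal M$ *flat* if it is a multiple of Lebesgue measure on a linear subspace. The point mass $\delta_0$ counts as flat. Put

$$Q_T(O)=\frac1T\int_0^TP(F_{X,e^{-u}}\in O)\,du.\tag{1.4}$$

We say that $F$ is *flat at most scales* if $Q_T(O)\to1$ as $T\to\infty$ for every open $O$ containing all flat measures. We say that $F$ has *positive dimension* if

$$\liminf_{\rho\to0}\frac{\log F(B(x,\rho))}{\log\rho}>0\quad\text{for }F\text{-a.e. }x.\tag{1.5}$$

Here $B$ denotes a closed ball, and $B^\circ$ will denote an open one. A set $\mathcal N$ has *logarithmic density one* if $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$.

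We prove that, under (1.5), the lower bound is uniform along some set of logarithmic density one if and only if $F$ is flat at most scales. The harder direction is necessity, which does not use (1.5). We first show that, when $\Delta_n$ is small, the limits $\nu$ of magnifications of $F$ satisfy

$$\nu(B(x,|x-y|))=\nu(B(y,|x-y|)),\qquad x,y\in\operatorname{supp}\nu.\tag{1.6}$$

We then show that typical limits satisfying (1.6) are flat. This is related to the theorems of Marstrand (1964) and Kirchheim and Preiss (2002) on measures whose balls have masses depending, asymptotically or exactly, only on the radius. In (1.6), however, two centers are compared at only one radius.

The lemmas are collected in §2, and the theorem and examples are in §3. We do not treat other norms, and we do not characterize geometrically the case in which $\mathcal N$ contains every integer.

## 2. SOME LEMMAS

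Let $U$ be an independent uniform variable on $(0,1)$. Define the rank of $y$ as seen from $x$ by

$$Z(x,y)=F(B^\circ(x,|x-y|))+U\,F(\partial B(x,|x-y|)).$$

For fixed $x$, the variable $Z(x,X_1)$ is uniform (Bai (1985), Lemma 1). By exchangeability, the law of $X_n'$ is unchanged if ties are broken by independent uniform variables. The nearest neighbor is then the point of least rank, so

$$h_n(y)=nE(1-Z(X,y))^{n-1}.\tag{2.1}$$

For $0<a<1$ put

$$\kappa_a(x,y)=P(Z(x,y)<a),\qquad H_a(y)=\frac1a\int\kappa_a(x,y)F(dx),\qquad D(a)=\int|H_a-1|\,dF.$$

Since $\int\kappa_a(x,y)F(dy)=a$, we have $\int H_a\,dF=1$ and $D(a)=2\int(1-H_a)_+\,dF$.

The first lemma is a routine use of bounded differences; compare Devroye, Györfi and Lugosi (1996), Chapter 11.

**Lemma 1.** For $0<\epsilon<1$ there is $b>0$, depending only on $d$ and $\epsilon$, such that $P(|L_n-R_n|\ge\epsilon)\le2e^{-bn}$.

**Proof.** Let $a=n^{-1}\log(2/\epsilon)$. Say that $y$ covers $x$ if $F(B^\circ(x,|x-y|))\le a$.

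As in Fritz (1975), divide $\mathbb R^d\setminus\{y\}$ into $m=m(d)$ cones in each of which $|x-x'|<\max(|x-y|,|x'-y|)$. For $x$ in such a cone, $B^\circ(x,|x-y|)$ contains every $x'$ of the cone with $|x'-y|\le|x-y|$. Hence the points covered by $y$ have mass at most $ma$. Also, a fixed $x$ is covered by no sample point with probability at most $e^{-na}=\epsilon/2$.

Now $L_n$ is the $F$-integral of the conditional error at $x$. Define $L^-$ and $L^+$ by replacing this integrand by $0$ and $1$, respectively, at uncovered points. Then $L^-\le L_n\le L^+$ and $EL^+-EL^-\le\epsilon/2$.

A point that covers $x$ is strictly nearer to $x$ than one that does not. So changing one observation changes $L^\pm$ by at most $2ma$. By McDiarmid's (1989) inequality, each one-sided deviation of $L^\pm$ from its mean by $\epsilon/2$ has probability at most $\exp\{-\epsilon^2/(8nm^2a^2)\}$. This gives the lemma with $b=\epsilon^2/(8m^2\log^2(2/\epsilon))$. ∎

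**Lemma 2.** Every posterior satisfies $R-R_n\le\Delta_n/4$. For each $n$, some posterior using only two classes satisfies $R-R_n\ge\Delta_n^2/32$.

**Proof.** Let $\psi=\sum_iP_i^2$. From $R_n=1-E\sum_iP_i(X)P_i(X_n')$ we get

$$R-R_n=\frac12\int\psi\,(h_n-1)\,dF-\frac12E\sum_i\big(P_i(X)-P_i(X_n')\big)^2.\tag{2.2}$$

The first assertion follows because $0\le\psi\le1$ and $\int(h_n-1)_+\,dF=\Delta_n/2$.

For the second, let $p=\Delta_n/8\le1/4$, $P_2=p\,I(h_n\le1)$ and $P_1=1-P_2$. Then (2.2) is at least $\frac12p(1-p)\Delta_n-p^2\ge\Delta_n^2/32$. ∎

**Lemma 3.** The following two conditions are equivalent:

$$\frac1{\log N}\sum_{n\le N}\frac{\Delta_n}n\to0,\tag{2.3}$$

$$\frac1T\int_{e^{-T}}^1D(a)\frac{da}a\to0.\tag{2.4}$$

**Proof.** For $n\ge2$, (2.1) shows that $h_n$ is the average of $H_a$ against the probability density $n(n-1)a(1-a)^{n-2}$. Since $\sum_{n=2}^N(n-1)a(1-a)^{n-2}\le\min(1/a,N^2a)$ and $D\le2$, we have

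$$\sum_{n=2}^N\frac{\Delta_n}n\le1+\int_{1/N}^1D(a)\frac{da}a.$$

So (2.4) implies (2.3).

For the converse we use Karamata's polynomial device. Given $\epsilon>0$, choose $p(v)=\sum_{l=1}^Lc_lv^l$ with $p(v)\le I(v>1/e)$ on $[0,1]$ and

$$\sum_l\frac{c_l}l=\int_0^1p(v)\frac{dv}v\ge1-\epsilon.$$

Since $(1-Z)^n>1/e$ implies $Z<1/n$, (2.1) gives

$$H_{1/n}\ge\sum_lc_l\frac n{ln+1}h_{ln+1}.$$

For $1/n\le a<1/(n-1)$ we have $H_a\ge(1-1/n)H_{1/n}$, and therefore

$$D(a)\le2\epsilon+O(1/n)+2\sum_l|c_l|\Delta_{ln+1}.$$

Integrate against $da/a$ and use (2.3). ∎

For $0<a<1$ let $r_a(x)=\min\{r:F(B(x,r))\ge a\}$. This function is positive and 1-Lipschitz. The quantity

$$J_a(y)=\frac1a\int I\big(r_a(y)<|x-y|<r_a(x)\big)\Big(1-\frac{r_a(y)}{r_a(x)}\Big)F(dx)$$

measures the points $x$ that count $y$ as a neighbor without being counted by $y$. The next lemma controls it however widely $r_a$ varies.

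**Lemma 4.** For $K\ge1$ and $0<\beta<1$, let $A_a=A_a(K,\beta)$ be the set of $y$ such that $r_a\ge\beta r_a(y)$ throughout $B(y,Kr_a(y))$. Then

$$\int_{A_a}J_a\,dF\le\frac1K+\frac{D(a)}\beta.\tag{2.5}$$

**Proof.** Write $r=r_a$ and $j(x,y)=a^{-1}(\kappa_a(x,y)-\kappa_a(y,x))_+$. We have $\kappa_a(x,y)=1$ when $|x-y|<r(x)$, and $\kappa_a(x,y)=0$ when $|x-y|>r(x)$. Thus $j(x,y)>0$ implies $r(y)\le|x-y|\le r(x)$, and $j(x,y)=1/a$ when both inequalities are strict. Moreover

$$\iint j\,dF\,dF\le1,\qquad\int[j(x,y)-j(y,x)]F(dx)=H_a(y)-1.\tag{2.6}$$

Define

$$\chi(x)=\frac1{r(x)}\inf_z\Big(r(z)+\frac\beta K|x-z|\Big).$$

Then $0\le\chi\le1$, and $\chi\ge\beta$ on $A_a$. The product $\chi r$ is $(\beta/K)$-Lipschitz. So when $j(x,y)>0$ we have $\chi(x)r(x)\le\chi(y)r(y)+(\beta/K)r(x)$, that is,

$$0\le\chi(y)\Big(1-\frac{r(y)}{r(x)}\Big)\le\chi(y)-\chi(x)+\frac\beta K.$$

Integrating against $j(x,y)F(dx)F(dy)$ and using (2.6), we obtain

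$$\beta\int_{A_a}J_a\,dF\le\int\chi\,(H_a-1)\,dF+\frac\beta K\le D(a)+\frac\beta K.\qquad∎$$

The next lemma contains standard properties of tangent measure distributions; see Mörters and Preiss (1998) and Hochman (2010). We give a proof because (1.4) also averages over the center. A hypersurface in a line means a point.

**Lemma 5.** The family $(Q_T)$ is tight. Every weak limit $Q$ along a sequence $T\to\infty$ has the following properties.

1) For $Q$-a.e. $\nu$, we have $0\in\operatorname{supp}\nu$, and $\nu(B(0,K))$ grows at most polynomially in $K$.

2) $Q$ is invariant under $\nu\mapsto\nu_{0,\rho}$ for $0<\rho\le1$.

3) If $Q(A)=0$, then $\nu\{z:\nu_{z,1}\in A\}=0$ for $Q$-a.e. $\nu$.

4) For $Q$-a.e. $\nu$, every $C^1$ hypersurface of $V(\nu)=\operatorname{span}(\operatorname{supp}\nu)$ is $\nu$-null. In particular, if $\nu\ne\delta_0$, then points and spheres are null.

**Proof.** Divide $\mathbb R^d$ into cubes of diameter $\rho$. Bounding $F(B(x,\rho))$ below by the mass of the cube containing $x$ gives

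$$E\frac{F(B(X,K\rho))}{F(B(X,\rho))}\le C_dK^d,\qquad K\ge1.\tag{2.7}$$

Hence $\nu(B^\circ(0,K))$ and $1/\nu(B(0,1/K))$ have $Q_T$-means $O(K^d)$, uniformly in $T$. This gives tightness and, by lower semicontinuity, 1).

The map in 2) changes $Q_T$ by $O(1/T)$ in total variation, and it is continuous at every $\nu$ with $0\in\operatorname{supp}\nu$. This gives 2).

For 3), put $M_\rho(x)=\int g((y-x)/\rho)F(dy)$. The measure $F(dx)F(dy)/(M_\rho(x)+M_\rho(y))$ is symmetric. Therefore

$$Q_T(d\nu)\frac{\nu(dz)}{1+(\nu*g)(z)}\tag{2.8}$$

is invariant under $(\nu,z)\mapsto(\nu_{z,1},-z)$. The second factor gives mass at most $2$ to any set of diameter $1/2$, and this map is continuous whenever $z\in\operatorname{supp}\nu$. So if $f(\nu,z)$ is bounded, continuous and zero for large $|z|$, the integrals of $f(\nu,z)$ and $f(\nu_{z,1},-z)$ against the second factor are bounded continuous functions of $\nu$. The invariance thus passes to $Q$, and it implies 3).

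By 2) and Poincaré recurrence, $Q$-a.e. $\nu$ is a limit of measures $\nu_{0,\rho_k}$ with $\rho_k\to0$. By 3), for $\nu$-a.e. $z$, the measure $\nu_{z,1}$ is likewise a limit of measures $\nu_{z,\rho_k}$. If a hypersurface had positive mass, we could take such a $z$ to be one of its density points, by Besicovitch's density theorem. Then $\nu_{z,1}$ would be carried by the tangent hyperplane. This contradicts the definition of $V(\nu)$ and proves 4). ∎

In the rest of this section $Q$ denotes any such limit.

**Lemma 6.** If (2.4) holds, then $Q$-a.e. $\nu$ satisfies (1.6).

**Proof.** There is nothing to prove for $\nu=\delta_0$. For almost every other $\nu$, ball masses are continuous in the center and radius. If (1.6) fails, it therefore fails on a relatively open set of pairs. By Lemma 5, 3), it is enough to show that almost surely no $\xi\in\operatorname{supp}\nu$ satisfies $\nu(B(\xi,|\xi|))<\nu(B(0,|\xi|))$.

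Suppose otherwise. By rational approximation there are a fixed point $\xi$, with $t=|\xi|$, and constants $0<\eta<t/4$, $\gamma>0$ and $0<a_1<a_2$, such that the open set $O\subset\mathcal M$ defined by

$$\nu(B^\circ(\xi,\eta))>\gamma,\quad\nu(B(\xi,t+3\eta))<a_1,\quad\nu(B(0,\eta))<a_1,\quad\nu(B^\circ(0,t-2\eta))>a_2$$

has $Q(O)>0$. Let $O_{K,\beta}$ be the open subset on which also $\sup_{|z|\le Kt}\nu(B(z,\beta t))<a_1$. Almost every member of $O$ is nonatomic, so $Q(O_{K,\beta})\uparrow Q(O)$ as $\beta\downarrow0$.

Suppose that $F_{y,\rho}\in O_{K,\beta}$ and $a_1<a/M_\rho(y)<a_2$. Then

$$\eta\rho<r_a(y)<(t-2\eta)\rho,\tag{2.9}$$

and $r_a(x)>(t+2\eta)\rho$ for every $x\in y+\rho B^\circ(\xi,\eta)$. Hence $J_a(y)\ge\gamma\eta/(a_2t)$. The additional condition defining $O_{K,\beta}$ gives $y\in A_a(K,\beta)$.

For given $y$ and $a$, (2.9) confines $\log\rho$ to an interval of length at most $\log(t/\eta)$. Fubini's theorem therefore gives

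$$\int_0^TI(F_{y,e^{-u}}\in O_{K,\beta})\,du\le C\int_{F(B(y,\eta e^{-T}))}^1I(y\in A_a)J_a(y)\frac{da}a,$$

where $C$ does not depend on $K,\beta,T$ or $y$. By (2.7), the lower limit of integration exceeds $e^{-(d+1)T}$ outside a set of $y$ of mass $o(1)$. Lemma 4 and (2.4) now yield

$$Q(O_{K,\beta})\le\limsup_{T\to\infty}Q_T(O_{K,\beta})\le C(d+1)/K.$$

Letting $\beta\to0$ and then $K\to\infty$ gives $Q(O)=0$, a contradiction. ∎

Write $\lambda_x$ for the image of $\nu$ under $w\mapsto|w-x|$, and write $[t\pm\rho]$ for $[t-\rho,t+\rho]$.

**Lemma 7.** For $Q$-a.e. $\nu\ne\delta_0$ and $\nu\times\nu$-a.e. $(x,z)$, with $t=|x-z|$, there is a sequence $\rho_k\to0$ with the following properties. The same sequence has them when $x$ and $z$ are interchanged.

1) $\nu_{x,\rho_k}$ converges to a measure $\mu$ with $0\in\operatorname{supp}\mu$, and $\mu(H\cap B^\circ(0,1))=0$ for every affine hyperplane $H$ of $V(\nu)$.

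2) With $N_k=\lambda_x[t\pm\rho_k]$, the measures $\lambda_x(t+\rho_k\,\cdot)/N_k$ converge vaguely to a Radon measure $\lambda$. It has no atom at $0$, and it charges both $(0,p)$ and $(-p,0)$ for every $p>0$.

**Proof.** Assume $Q\{\delta_0\}<1$. We work under a probability measure $\mathbb P$ equivalent to $I(\nu\ne\delta_0)Q(d\nu)\nu(dx)\nu(dz)$, and take $\rho\le1$. For $\nu\ne\delta_0$ put

$$W_\eta(\nu)=\sup_H\frac{\nu\{w\in B(0,1):\operatorname{dist}(w,H)\le\eta\}}{\nu(B^\circ(0,1/2))},$$

where $H$ runs over the affine hyperplanes of $V(\nu)$. By Lemma 5, 4) and compactness, $W_\eta(\nu)\to0$ almost surely as $\eta\to0$.

By Lemma 5, 3), the law of $\nu_{x,1}$ is absolutely continuous with respect to $Q$. Together with Lemma 5, 2), this gives

$$W_\eta(\nu_{x,\rho})\to0\text{ in probability as }\eta\to0,\text{ uniformly in }\rho.\tag{2.10}$$

Next, for each integer $K\ge1$, the variables

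$$\nu_{x,\rho}(B(0,K)),\quad\frac1{\nu_{x,\rho}(B(0,1/K))},\quad\frac{\lambda_x[t\pm K\rho]}{\lambda_x[t,t+\rho/K]},\quad\frac{\lambda_x[t\pm K\rho]}{\lambda_x[t-\rho/K,t]}\tag{2.11}$$

are bounded in probability, uniformly in $\rho$. For the first two, the argument just given applies. Call the third $Y$. Cut the half-line into intervals $I$ of length $\rho/K$, and let $I^+$ be the $K\rho$-neighborhood of $I$. Since $\lambda_x$ is nonatomic,

$$\int_I\lambda_x(I\cap[t,\infty))^{-1/2}\lambda_x(dt)=2\lambda_x(I)^{1/2}.$$

Summing over the intervals that meet $[0,K']$, we obtain for every $K'$

$$\int_{B(x,K')}Y^{1/2}\,\nu(dz)\le2\sum_I\lambda_x(I^+)\le C_K\,\nu(B(x,K'+K+1)).$$

This proves the assertion for $Y$. The fourth variable is handled in the same way.

We now claim that, for every $\epsilon>0$,

$$\lim_{\eta\to0}\limsup_{\rho\to0}\mathbb P\Big(\frac{\lambda_x[t\pm\eta\rho]}{\lambda_x[t\pm\rho]}>2\epsilon\Big)=0.\tag{2.12}$$

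We may assume $\eta\le1/4$ and $\rho\le\eta t$. Call $w\in\operatorname{supp}\nu$ bad if $W_{3\eta}(\nu_{w,\rho})>\epsilon$, and good otherwise. Let $\Sigma$ be the shell $\{w:|w-x|\in[t\pm\eta\rho]\}$, and choose a maximal $\rho$-separated set of good points $w_i$ in $\Sigma$.

Within $V(\nu)$, the set $\Sigma\cap B(w_i,\rho)$ lies within $2\eta\rho+\rho^2/t\le3\eta\rho$ of a hyperplane. So its mass is at most $\epsilon\,\nu(B^\circ(w_i,\rho/2))$. These smaller balls are disjoint and lie in the shell of half-width $\rho$. Thus the good points contribute at most $\epsilon$ to the ratio in (2.12).

If $w\in\Sigma$, then $[t\pm\rho]\supset[\,|w-x|\pm\eta\rho]$. By Fubini's theorem, the contribution of the bad points, integrated over $z\in B(x,K')$, is therefore at most the mass of the bad points in $B(x,K'+1)$. By (2.10), this mass tends to zero in probability as $\eta\to0$, uniformly in $\rho$. This proves (2.12).

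List the variables (2.11), for all $K$ and both orders of $x,z$, as $Y_{\rho,i}$, $i\ge1$. Let $S_{\rho,\eta}$ be the sum, over both orders, of the variable in (2.10) and the ratio in (2.12). Given $\epsilon>0$, choose $C_i$ and $\eta_i$ such that

$$\limsup_{\rho\to0}\mathbb P(Y_{\rho,i}>C_i\text{ or }S_{\rho,\eta_i}>1/i)<\epsilon2^{-i}.$$

Then choose $\rho_j\to0$ so that each event

$$\{Y_{\rho_j,i}\le C_i\text{ and }S_{\rho_j,\eta_i}\le1/i\text{ for all }i\le j\}$$

has probability at least $1-\epsilon$. With probability at least $1-\epsilon$, infinitely many of these events occur. Along those indices, the bounds on (2.11) give convergent subsequences and the required positivity. The bounds on $S$ exclude mass on hyperplanes in 1) and an atom at $0$ in 2). Since $\epsilon$ is arbitrary, the lemma follows. ∎

The last lemma is the main step. It deduces translation invariance from two product decompositions of one measure, an idea familiar from measure rigidity (Einsiedler and Katok (2003)). The concluding use of Gaussian integrals follows Kirchheim and Preiss (2002).

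**Lemma 8.** $Q$-almost every $\nu$ that satisfies (1.6) is flat.

**Proof.** Fix $\nu\ne\delta_0$ satisfying (1.6) and the almost sure conclusions of Lemmas 5 and 7. We work inside $V(\nu)$.

Write $\omega(x,w)=(w-x)/|w-x|$. Let $\Lambda_p(x,z)$ be the law of $\omega(x,w)$ under $\nu(dw)$, conditioned on $|w-x|-|z-x|$ lying between $0$ and $p$. Apply Lebesgue's differentiation theorem after the change of variable $t\mapsto\lambda_x[0,t]$. It shows that, for almost every pair, $\Lambda_p(x,z)$ converges weakly as $p\to0$ to the conditional law $\Lambda(x,z)$ of $\omega(x,w)$ given $|w-x|=|z-x|$. Almost everywhere, $\omega(x,z)\in\operatorname{supp}\Lambda(x,z)$. Denote the mean of $\Lambda(x,z)$ by $\bar\omega(x,z)$. We shall show that it vanishes.

By the theorems of Egorov and Lusin, almost every pair lies in one of countably many compact sets $G\subset(\operatorname{supp}\nu)^2$ on which the convergence is uniform and $\Lambda$ is continuous. For almost every $(x,z)\in G$, the point $x$ is a density point of $\{x':(x',z)\in G\}$.

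Fix a pair $(x,z)$ that has all these properties in both orders and for which Lemma 7 holds. Abbreviate $\omega=\omega(x,z)$, $\bar\omega=\bar\omega(x,z)$ and $\Lambda=\Lambda(x,z)$. A star will mark the objects belonging to $(z,x)$. Passing to a subsequence, assume that $N_k^*/N_k\to q\in[0,\infty]$.

Give each point $w$ the coordinates

$$\tau=(|w-x|-t)/\rho_k,\qquad v=\omega(x,w).$$

In these coordinates $\nu/N_k$ converges vaguely to $\lambda\times\Lambda$.

Let $\xi\in\operatorname{supp}\mu$. By the density property there are points $x_k$ with $(x_k,z)\in G$ and $(x_k-x)/\rho_k\to\xi$. The corresponding coordinates based at $x_k$ are

$$\frac{|w-x_k|-|z-x_k|}{\rho_k}=\tau-\langle v-\omega,\xi\rangle+o(1),\qquad\omega(x_k,w)=v+o(1),\tag{2.13}$$

uniformly for bounded $\tau$. For every $w$, the first of these differs from $\tau$ by at most $2|\xi|+o(1)$. So in the new coordinates $\nu/N_k$ converges to the image of $\lambda\times\Lambda$ under the shear

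$$(\tau,v)\mapsto(\tau-\langle v-\omega,\xi\rangle,\ v).$$

On the other hand, the choice of $G$ gives $\Lambda_{p\rho_k}(x_k,z)\to\Lambda$ for every $p\ne0$. Taking sums and differences of intervals with endpoint $0$, we see that the sheared measure is also a product with second factor $\Lambda$. Thus, for continuous $f$ with compact support, the integral

$$\int f(\tau-\langle v-\omega,\xi\rangle)\,\lambda(d\tau)$$

is $\Lambda$-a.e. constant in $v$. By continuity it is constant on $\operatorname{supp}\Lambda$, which contains $\omega$. Hence $\langle v-\omega,\xi\rangle$ is a period of $\lambda$ for every $v\in\operatorname{supp}\Lambda$ and every $\xi\in\operatorname{supp}\mu$. If some such $v$ differs from $\omega$, then Lemma 7, 1) supplies arbitrarily small nonzero periods. In view of the normalization by $N_k$, we conclude that

$$\Lambda=\delta_\omega\quad\text{or}\quad\lambda(d\tau)=\tfrac12\,d\tau.\tag{2.14}$$

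In either case, (2.13) gives

$$\frac{\nu(B(x_k,|z-x_k|))-\nu(B(x,t))}{N_k}\to\frac12\langle\bar\omega-\omega,\xi\rangle.\tag{2.15}$$

Indeed, the limit is the signed $\lambda\times\Lambda$-measure of the region between $\tau=0$ and $\tau=\langle v-\omega,\xi\rangle$. Both boundaries are null; in the first case of (2.14) this uses $\lambda\{0\}=0$.

By (1.6), the numerator in (2.15) equals

$$\nu(B(z,|z-x_k|))-\nu(B(z,t)),\qquad\text{where }|z-x_k|=t-\rho_k(\langle\omega,\xi\rangle+o(1)).\tag{2.16}$$

Choose $\xi$ with $\langle\omega,\xi\rangle\ne0$. By Lemma 7, 2) for $(z,x)$, the absolute value of (2.16) divided by $N_k^*$ stays away from $0$ and $\infty$. Comparison with (2.15) shows that $q<\infty$. Interchanging $x$ and $z$ shows that $q>0$.

The limit in (2.15) is then nonzero for this $\xi$, so $\Lambda\ne\delta_\omega$. By symmetry $\Lambda^*\ne\delta_{-\omega}$, and (2.14) gives $\lambda^*(d\tau)=\frac12d\tau$. Now (2.15) and (2.16) give $\langle\bar\omega-\omega,\xi\rangle=-q\langle\omega,\xi\rangle$ for every $\xi\in\operatorname{supp}\mu$. These vectors span $V(\nu)$. So for almost every pair there is $q\in(0,\infty)$ with

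$$\bar\omega(x,z)=(1-q)\,\omega(x,z),\qquad\bar\omega(z,x)=(1-1/q)\,\omega(z,x).\tag{2.17}$$

Let $\beta=\operatorname{ess\,sup}|\bar\omega|\le1$, and suppose that $\beta>0$. The set $\{|\bar\omega|>\beta/(1+\beta)\}$ has positive measure and is determined by $x$ and $|z-x|$. Given these, the conditional mean of $\langle\bar\omega,\omega\rangle$ is $|\bar\omega|^2$. Hence $\langle\bar\omega,\omega\rangle>0$ on a subset of positive measure. On that subset (2.17) gives

$$|\bar\omega(z,x)|=\frac{|\bar\omega(x,z)|}{1-|\bar\omega(x,z)|}>\beta.$$

This is impossible, since $\nu\times\nu$ is symmetric. So $\bar\omega=0$ almost everywhere.

For $\sigma>0$ put $f_\sigma(x)=\int e^{-|w-x|^2/\sigma}\nu(dw)$, $x\in V(\nu)$. This function is real analytic, by the polynomial growth of $\nu$. Since $\bar\omega=0$, its gradient vanishes $\nu$-a.e., and hence on $\operatorname{supp}\nu$.

If a smooth function vanishes on $\operatorname{supp}\nu$, so does its gradient, for otherwise a hypersurface would have positive mass. Hence all derivatives of $f_\sigma$ of positive order vanish on $\operatorname{supp}\nu$, and $f_\sigma$ is constant. Letting $\sigma\to0$ shows that $\nu$ is translation invariant on $V(\nu)$. ∎

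## 3. THE MAIN RESULT

**Theorem 3.1.** Let $F$ be a nonatomic distribution on Euclidean space $\mathbb R^d$, and let $s\ge2$. Consider the following statements.

(A) The lower bound (1.2) is uniform along some set of logarithmic density one.

(B) $(\log N)^{-1}\sum_{n\le N}\Delta_n/n\to0$.

(C) $F$ is flat at most scales.

Then (A) and (B) are equivalent, and they imply (C). If $F$ has positive dimension, all three are equivalent.

When (A) holds, $b$ can be chosen to depend only on $d$ and $\epsilon$. When (A) fails, there are $\epsilon,b>0$ and a set of integers of positive upper logarithmic density such that, for each $n$ in this set, some two-class posterior (depending on $n$) satisfies

$$P(L_n\le R-\epsilon)\ge1-2e^{-bn}.\tag{3.1}$$

**Proof.** Suppose that $\Delta_n\to0$ along $\mathcal N$. By Lemma 2, for all large $n\in\mathcal N$ we have $R-R_n\le\epsilon/2$ for every posterior. Lemma 1 gives (1.2), with the finitely many remaining $n$ absorbed into $c$. Conversely, whenever $\Delta_n\ge\gamma>0$, Lemmas 1 and 2 give (3.1) with $\epsilon=\gamma^2/64$.

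Thus (1.2) holds along an infinite set exactly when $\Delta_n\to0$ along it. A bounded nonnegative sequence has logarithmic mean zero exactly when it tends to zero along a set of logarithmic density one. This proves that (A) and (B) are equivalent. If (B) fails, then $\{n:\Delta_n\ge\gamma\}$ has positive upper logarithmic density for some $\gamma>0$, which proves the final assertion.

Assume (B). By Lemmas 3, 6 and 8, every limit of the tight family $(Q_T)$ is carried by the flat measures. This is (C).

Finally, assume (C) and (1.5). Put

$$I_u(y)=\big(F(B(y,e^{-u-1})),\,F(B(y,e^{-u}))\big],$$

$$\ell_u(y)=\int_{I_u(y)}\frac{da}a,\qquad G_u(y)=\int_{I_u(y)}(1-H_a(y))_+\frac{da}a.$$

Then $G_u\le\ell_u$, and $\sup_uE\ell_u^2(X)<\infty$ by (2.7).

We claim that $G_u(y)$ is as small as we please when $\nu=F_{y,e^{-u}}$ is close enough to a flat measure $\nu_0$. If $\nu_0=\delta_0$, then $\ell_u(y)$ is already small.

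Otherwise $\nu_0(B(x,r))\le\nu_0(B(0,r))=Cr^k$ for some $k\ge1$. The ball masses of $\nu$ are uniformly close to those of $\nu_0$ for $|x|,r\le1$. Fix a small $\epsilon>0$, and for $a\in I_u(y)$ write $a'=a/M_{e^{-u}}(y)$. If $\nu$ is close enough to $\nu_0$, every $x$ with $C|x|^k\le(1-\epsilon)a'$ satisfies $\nu(B(x,|x|))<a'$, and these points have $\nu$-mass at least $(1-2\epsilon)a'$. Hence $H_a(y)\ge1-2\epsilon$ throughout $I_u(y)$. Since also $\ell_u(y)\le d+1$, the claim follows.

The claim, (C) and the Cauchy–Schwarz inequality give

$$\frac1T\int_0^TEG_u(X)\,du\to0.\tag{3.2}$$

Now $a\in I_u(y)$ exactly when $e^{-u-1}<r_a(y)\le e^{-u}$. Therefore

$$\int_0^TG_u(y)\,du\ge\int_{F(B(y,e^{-T}))}^{F(B(y,1/e))}(1-H_a(y))_+\frac{da}a.\tag{3.3}$$

Given $\epsilon>0$, (1.5) provides $\gamma>0$ such that, for all large $T$, both $F(B(X,e^{-T}))\le e^{-\gamma T}$ and $F(B(X,1/e))\ge\gamma$ hold with probability at least $1-\epsilon$. By (3.2) and (3.3),

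$$\frac1{\gamma T}\int_{e^{-\gamma T}}^1D(a)\frac{da}a\le2\epsilon+o(1).$$

This proves (2.4), and Lemma 3 gives (B). ∎

If $F$ has a Lebesgue density, then $\Delta_n\to0$ by the result of Devroye, Györfi, Lugosi and Walk (2017) and Scheffé's lemma. In that case (1.2) holds for all $n$. The theorem also decides many singular cases.

**Corollary 3.2.**

1) If the lower limit in (1.5) equals $d$ almost everywhere, then (A) holds, even when $F$ is singular.

2) Statement (A) fails for every distribution of positive dimension on the product of $d$ middle-third Cantor sets.

3) Let $F$ be a self-similar distribution on the line, generated by finitely many contracting similarities with arbitrary weights and overlaps, and let its dimension be $\alpha>0$. Then (A) holds if and only if $\alpha=1$.

**Proof.** For 1), let $C_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Fatou's lemma gives

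$$E\log_2\frac{F(C_0(X))}{F(C_J(X))}\ge(d-o(1))J.$$

The left side is a sum of $J$ conditional entropies, each at most $d$. So for every fixed $l$, the entropy of the $2^{dl}$ equal subcubes of $C_j(X)$ tends to its maximum $dl$, in mean over $X$ and $j\le J$. For most $(x,j)$ these subcubes therefore have nearly equal masses.

Discard the points within $2^{-j-l/4}$ of the boundary of such a cube. They form a fraction $O(2^{-l/4})$ of its mass. If $l$ is large, then at the remaining points $F_{x,\rho}$ is close to Lebesgue measure for $2^{-j-l/2}\le\rho\le2^{1-j-l/2}$. This proves (C), and hence (A).

For 2) and 3), note that under (1.5) no limit $Q$ is concentrated at $\delta_0$. Otherwise $T^{-1}\int_0^TE\ell_u(X)\,du$ would tend to zero along a subsequence, whereas

$$\int_0^T\ell_u(y)\,du\ge\log\frac{F(B(y,1/e))}{F(B(y,e^{-T}))}.$$

So (A) forces $Q$ to charge the flat measures of dimension at least one.

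In 2), every interval contains a gap of the Cantor set occupying a fixed fraction of its length. Hence no limit of magnifications of $F$ has a line in its support, and (A) fails.

In 3), the local dimension equals $\alpha$ almost everywhere (Feng and Hu (2009)), so the case $\alpha=1$ follows from 1). For $\alpha<1$ we use the uniform entropy dimension of self-similar measures (Hochman (2014), Proposition 5.2), which says the following. Fix $\epsilon>0$, take $l$ sufficiently large, and let $j$ be uniform on $\{0,\dots,J\}$. For all large $J$, with probability greater than $1-\epsilon$, the conditional distribution of $F$ on the $2^l$ equal parts of $C_j(X)$ has entropy within $\epsilon l$ of $\alpha l$ bits.

If (A) held, then $Q$ would give some mass $p>0$ to Lebesgue measure. Along a subsequence, this entropy would then exceed $(1-\epsilon)l$ with probability at least $p-o(1)$. This is a contradiction when $\epsilon<\min(p,(1-\alpha)/2)$. ∎

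**Remark.** Condition (1.5) cannot be omitted from the implication (C) ⇒ (A). Let $X=\sum_{k\ge1}\xi_k4^{-k^2}$, where the $\xi_k$ are independent fair bits. The magnifications are close to $\delta_0$ whenever $4^{-(k+1)^2}\ll\rho\ll4^{-k^2}$, so (C) holds.

Take $2^{-k}<a<2^{1-k}$. Points $x$ that share their first $k$ bits with $y$ give it rank below $a$. Points that differ from $y$ before bit $k$ give it rank above $a$. Points that first differ at bit $k$ all give it the same rank. Thus $aH_a(y)$ is either $2^{-k}$ or $2^{1-k}$, and $D(a)\ge1/7$ whenever $5/4\le2^ka\le7/4$. By Lemma 3, statements (A) and (B) fail.
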